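# Single Proxy Control without Informative Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one proxy of an unobserved confounder, generated by an unknown mechanism, identifies the effect of a continuous treatment on a deterministic outcome. Existing results need the outcome at a single treatment level to capture all of the confounding. We remove this requirement and show that identification depends on how the gradient of the outcome in the confounder turns as the treatment varies. If it resolves every direction, then for generic treatment assignments every complete proxy identifies the whole latent model. If it misses a direction, the effect is generically not identified. Determinism therefore generically suffices for a scalar confounder, can suffice for up to $d+1$ confounders with a $d$-dimensional treatment, and generically fails beyond that. Among Lipschitz models whose proxies have a prescribed modulus of ill-posedness, however slow, generic identification is restored in every dimension. We also give a consistent kernel estimator for the resolved case.

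## 1 Introduction

Suppose that we want to learn how the timing of a drug affects a patient's response. In medical records, timing and response both depend on the patient's physiology, which is not recorded. Regression on the treatment then mixes the causal effect with the influence of this confounder. Often the only further information is one *proxy*, such as a laboratory panel whose relation to the confounder is unknown.

One such proxy does not identify the effect in general (Kuroki and Pearl, 2014). Xu and Gretton (2023) proposed to obtain identification from *deterministic confounding*, under which the outcome is a function of the treatment and the confounder. Their theorem also needs one of two further conditions. Either the outcome is *informative*, in that it reveals the confounder at the treatment level of interest, or the proxy and the treatment are independent given that one potential outcome. In both cases, a single number must summarize all of the confounding. This typically fails when the response is not monotone in the confounder, or when the confounder has two dimensions. Their experiments suggest some robustness to this failure, which raises the question of what determinism identifies by itself.

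In this paper, we address that question by using all treatment levels together. The proxy reveals the closed linear span of the laws of treatment and outcome given the confounder. Under determinism, each of these laws is carried by the graph of a function. We study whether the span contains any other law of this kind. This is a problem of tomography in which both the surfaces and the weights of the transform are unknown. We obtain three results.

1. If the response function *resolves* every direction of the confounder space, then for generic treatment assignments the entire latent model is identified (Theorem 3.2). Competing models may have confounders of any dimension and need no smoothness.
2. If some direction is *blind*, the effect is generically not identified (Theorem 3.3).
3. If competing models are Lipschitz and satisfy a prescribed quantitative form of completeness, the effect is generically identified in every dimension (Theorem 3.5).

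Section 2 describes the setting and Section 3 states these results. Section 4 gives an estimator. Proofs are in the appendices.

**Related Work.** *Proxy causal learning* identifies effects from two proxies (Miao et al., 2018; Deaner, 2018). With one proxy, identification is known when its mechanism is given (Kuroki and Pearl, 2014; Vollmer et al., 2026), and in linear non-Gaussian models (Kivva et al., 2023).

*Single proxy control* (Tchetgen Tchetgen, 2014; Park et al., 2024) leaves the mechanism unknown and treats a potential outcome as the confounder. Its extension to continuous treatments by Xu and Gretton (2023) is the closest work to this paper, and we use their model.

*Radon transforms* appear in random coefficient regression with an exogenous treatment (Beran et al., 1996), where the transform is known. For a known generalized transform, stability under the Bolker condition is due to Guillemin and Sternberg (1977), and Lemma A.1 is a version of their argument. Injectivity holds for analytic and for generic transforms (Boman and Quinto, 1987; Homan and Zhou, 2017; Mazzucchelli et al., 2023), but not for all smooth weights (Boman, 1993). Boman (2019) studies classical Radon transforms supported on hypersurfaces. Our search for concentrated elements of an observed span has a finite-dimensional analogue in dictionary learning (Spielman et al., 2012).

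## 2 Preliminaries

**Notation.** We write $P_U$ for the law of $U$, $\|\cdot\|_{TV}$ for the total variation norm, and $\|\cdot\|_{H^t}$ for the Sobolev norm on $\mathbb R^k$. A property is *generic* if it holds on a countable intersection of open dense sets in the $C^\infty$ topology. "Analytic" means real-analytic on a neighborhood of the domain.

### 2.1 Problem Setting

We observe a treatment $A$ in a compact box $\mathcal A\subset\mathbb R^d$, a real outcome $Y$, and a proxy $W$. The confounder $U$ is unobserved. Both $U$ and $W$ take values in standard Borel spaces. A *model* is a specification of these variables that satisfies the following assumptions.

**Assumption 2.1.** $W\perp\!\!\!\perp(A,Y)\mid U$.

**Assumption 2.2 (completeness).** If $l\in L^2(P_U)$ and $\mathbb E[l(U)\mid W]=0$, then $l(U)=0$ almost surely.

**Assumption 2.3.** $Y=\gamma(A,U)$ for a bounded measurable $\gamma$, and $A$ has a conditional density $p(a|u)>0$.

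These are the standing assumptions of Xu and Gretton (2023), with positivity made explicit. They state completeness conditionally on $A=a$, which is equivalent when $p$ is bounded above and away from zero.

The target is the structural function
$$f_{\rm struct}(a)=\mathbb E[\gamma(a,U)].$$
It is *identified* if every model with the same law of $(A,Y,W)$, the *observed law*, has the same structural function almost everywhere.

We study identification at smooth *mechanisms* $(\gamma,p)$. Here $U$ lies in a compact box $\mathcal U\subset\mathbb R^k$, $\gamma\in C^\infty(\mathcal A\times\mathcal U)$, and $p$ belongs to the Baire space
$$\mathcal P=\Big\{p\in C^\infty(\mathcal A\times\mathcal U):\ p>0,\ \int p(a|u)\,da=1\Big\}.$$
Under Assumption 2.1, a mechanism and a law of $(U,W)$ determine an observed law. Primes denote a competing model, which is subject only to Assumptions 2.1–2.3 unless we say otherwise.

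**Applications.** A response that follows a daily cycle, with patient-specific amplitude and phase, takes the form
$$\gamma(a,u)=b(a)+u_1\cos a+u_2\sin a .\tag{1}$$
A linear demand curve with market-specific intercept and slope is $\gamma(a,u)=u_1+u_2a$. When $U$ has a density, the outcome is informative in neither example. The alternative condition $W\perp\!\!\!\perp A\mid\gamma(\tilde a,U)$ is also restrictive: by completeness, it forces $p(\cdot|U)$ to be a function of the single number $\gamma(\tilde a,U)$.

### 2.2 Weighted Radon Transform

The law of $(A,Y)$ given $U=u$ is $Q_u=p(a|u)\,da\,\delta_{\gamma(a,u)}(dy)$. For a real Schwartz distribution $\lambda$ supported in $\mathcal U$, define $R\lambda$ on $\operatorname{int}\mathcal A\times\mathbb R$ by
$$\langle R\lambda,g\rangle=\Big\langle\lambda,\ \int g(a,\gamma(a,\cdot))\,p(a|\cdot)\,da\Big\rangle .$$
Thus $R\delta_u=Q_u$, and $R$ integrates a density over the level sets of $\gamma(a,\cdot)$. For bounded $h$, Assumption 2.1 gives
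$$\mathbb E\big[h(W)\,1\{(A,Y)\in\cdot\}\big]=R\big(\mathbb E[h(W)\mid U=\cdot]\,P_U\big).\tag{2}$$
The left side is observable. Assumption 2.2 says exactly that the functions $\mathbb E[h(W)\mid U]$ are dense in $L^2(P_U)$.

## 3 Identification

At treatment level $a$, the outcome measures the confounder along $\nabla_u\gamma(a,u)$. We first illustrate the role of this direction in a linear example and then treat the general case.

**Identification in the linear setting.** Consider (1) with $\mathcal A=[0,L]$. The gradient is $(\cos a,\sin a)$, so $R$ is a weighted X-ray scan of the confounder distribution through an angle $L$. The results below give a transition at a half turn. For $L>\pi$ and generic $p$, every complete proxy identifies the effect. If $b$ is analytic, this holds for every analytic $p$. For $L<\pi$ and generic $p$, no proxy with a continuous positive density on a compact space identifies it.

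**Identification in the general case.** Let
$$J_a(u)=\big(\gamma(a,u),\nabla_a\gamma(a,u)\big)\in\mathbb R^{1+d}$$
be the level and slope at $a$ of the response curve of type $u$.

**Definition 3.1.** A direction $\xi\in\mathbb R^k\setminus\{0\}$ is *blind* at $u$ if $\nabla_u\gamma(a,u)\notin\mathbb R\xi$ for all $a\in\mathcal A$. It is *resolved* at $u$ if some $a\in\operatorname{int}\mathcal A$ satisfies both of the following.

- (R1) $\nabla_u\gamma(a,u)$ is a nonzero multiple of $\xi$.
- (R2) $J_a$ has injective derivative at $u$, and $J_a(\tilde u)\ne J_a(u)$ for all other $\tilde u\in\mathcal U$.

Condition (R2) is the Bolker condition of integral geometry. It allows response curves to cross, but no other curve may be tangent to that of $u$ at the chosen $a$.

**Theorem 3.2.** *Suppose that every direction is resolved at every $u\in\mathcal U$. For generic $p\in\mathcal P$, the following holds for every law of $(U,W)$. For any model with the same observed law, there is a measurable map $\pi$ such that $(\pi(U'),W)$ has the law of $(U,W)$ and, almost surely,*
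$$\gamma'(a,U')=\gamma(a,\pi(U')),\qquad p'(a|U')=p(a|\pi(U'))\qquad\text{for a.e. }a .$$
*In particular, $f_{\rm struct}$ is identified.*

*The conclusion holds for every analytic $p\in\mathcal P$ if, in addition, $\gamma$ is analytic and either (i) $k=1$, or (ii) there is an interior $a$ at which $\nabla_u\gamma(a,\cdot)$ has no zero and (R2) holds for all $u$.*

The theorem recovers the distribution of whole response curves, the treatment assignment and the proxy mechanism. The analyst need not know $k$ or the form of $\gamma$.

For a non-monotone example, take $\gamma(a,u)=a^2+\sin(\pi u)+\eta au$ on $\mathcal U=[-1,1]$, with any $\eta\ne0$. Up to a constant, this adds an arbitrarily small interaction to a design that Xu and Gretton (2023) use to violate informativeness. The slope $2a+\eta u$ gives (R2), and $\pi\cos(\pi u)+\eta a$ is nonzero for some $a$. Case (i) therefore applies.

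**Non-identification with a blind direction.** The converse uses only the failure of (R1).

**Theorem 3.3.** *Suppose that some $u\in\mathcal U$ has a blind direction. For generic $p\in\mathcal P$, the following holds. Let $U$ have a continuous positive density. Let $W$ be any complete proxy on a compact metric space $\mathcal W$ whose density $\kappa(w|u)$, with respect to a finite measure $dw$, is jointly continuous and positive. Then $f_{\rm struct}$ is not identified.*

*If almost every $u$ has a blind direction, then the naive regression $\mathbb E[Y\mid A=\cdot]$ is the structural function of a model with the same observed law.*

One such proxy is $\kappa(w|u)\propto e^{w\cdot u}$ on $[0,1]^k$. The second statement covers the linear demand model, in which $(0,1)$ is blind everywhere.

When (R2) holds for all $(a,u)$, the two theorems give an exact criterion apart from a boundary case. Indeed, suppose $\nabla_u\gamma(a,u)\in\mathbb R\xi$ at an interior $a$. If the gradient is nonzero, $\xi$ is resolved. If it is zero, (R2) makes $a\mapsto\nabla_u\gamma(a,u)$ a submersion there, so all directions are resolved at $u$. The only case left is a direction attained solely on $\partial\mathcal A$, such as $L=\pi$ in (1).

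**Corollary 3.4.** *If $k=1$, Theorem 3.2 applies to an open dense set of $\gamma$. If $2\le k\le d+1$, each of Theorems 3.2 and 3.3 applies to some $\gamma$. If $k\ge d+2$, Theorem 3.3 applies to an open dense set of $\gamma$.*

**Identification under quantitative completeness.** The competing model in Theorem 3.3 may be rough, and its proxy may be arbitrarily ill-posed. Controlling these two features removes the limit on the dimension.

Fix a nondecreasing $\omega$ with $\omega(t)\to0$ as $t\to0$. Let $\mathcal M_\omega$ consist of the models in which $U$ lies in some compact metric space, $\gamma$ and $p$ are Lipschitz, and for some constant $C$,
$$\|l(U)\|_{L^2}\le C\,\omega\big(\|\mathbb E[l(U)\mid W]\|_{L^2}\big)\quad\text{for all 1-Lipschitz } l \text{ with }|l|\le1 .\tag{3}$$
By the Arzelà–Ascoli theorem, every complete proxy of such a $U$ satisfies (3) for some $\omega$. The modulus may be logarithmic or slower.

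**Theorem 3.5.** *Fix any $k$, $d$ and $\omega$. For generic $(\gamma,p)$, and for every law of $(U,W)$, all models in $\mathcal M_\omega$ with the same observed law have structural function $f_{\rm struct}$. For each fixed $\gamma$ that is a polynomial in $a$, the same holds for generic $p$.*

Thus one scalar treatment, one scalar outcome and one proxy can identify the effect of the treatment under any finite number of confounders. Theorem 3.3 shows that $\mathcal M_\omega$ cannot be replaced by the class of all models.

## 4 Methods

### 4.1 Minimum Discrepancy Approach

The bridge equation of Xu and Gretton (2023) concerns one treatment level at a time. Theorem 3.2 uses relations between levels, so we fit the joint law by minimum kernel discrepancy (Briol et al., 2019).

Let $\mathcal W$ be a compact metric space. Let $\Theta$ be a set of mechanisms for which the conclusion of Theorem 3.2 holds, compact in the uniform norm. For example, take (1) with $L>\pi$, and let $b$ and $p\ge c>0$ have uniformly bounded holomorphic extensions to fixed complex neighborhoods.

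Write $P_{\gamma,p,\Pi}$ for the observed law when $(U,W)\sim\Pi$, and $\hat P_n$ for the empirical law of $n$ independent observations. Using the maximum mean discrepancy of a bounded continuous characteristic kernel, define
$$(\hat\gamma,\hat p,\hat\Pi)\in\operatorname*{argmin}_{(\gamma,p)\in\Theta,\ \Pi}\ \mathrm{MMD}(P_{\gamma,p,\Pi},\hat P_n),\qquad \hat f(a)=\int\hat\gamma(a,u)\,d\hat\Pi .$$
The law $\Pi$ is unrestricted. In particular, the fitted proxy need not be complete.

### 4.2 Consistency

**Proposition 4.1.** *If the data come from a model with mechanism in $\Theta$, then $\sup_a|\hat f(a)-f_{\rm struct}(a)|\to0$ almost surely.*

This needs neither a bridge function nor a source condition.

## 5 Conclusion

Deterministic confounding can identify causal effects even when no single potential outcome captures the confounder. Under completeness alone, resolving all directions is generically sufficient, and a blind direction generically prevents identification. Under quantitative completeness, generic identification holds in any dimension.

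Some questions remain open. Our criterion does not cover directions that are attained only where (R2) fails or only on the boundary. Genericity is meant in the Baire sense, and only the analytic part of Theorem 3.2 certifies a given $p$. We have not studied rates or the computation of the nonconvex estimator.

## Appendix A. Details of Identifiability

In this appendix, every direction is resolved at every point. We extend $\gamma$ and $p$ smoothly beyond their domain and write $\gamma_a=\gamma(a,\cdot)$. All distributions $\lambda$ are supported in $\mathcal U$. Let $\mathcal D=\{t\delta_u:t\in\mathbb R,\ u\in\mathcal U\}$.

Call the mechanism *rigid* if $\lambda\in\mathcal D$ whenever $R\lambda$ is a finite measure of the form
$$R\lambda=q(a)\,da\,\delta_{c(a)}(dy),\qquad q\ge0.\tag{4}$$
Taking $q=0$ shows that rigidity makes $R$ injective. Testing (4) against $\rho(a)y^r$ gives
$$m_r(a):=\langle\lambda,p(a|\cdot)\gamma_a^r\rangle=q(a)c(a)^r\quad\text{for a.e. }a.\tag{5}$$

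### A.1 Stability

**Lemma A.1.** *Let $s=k+1$. There is a constant $C$ such that every finite signed measure $\lambda$ on $\mathcal U$ satisfies*
$$\|\lambda\|_{H^{-s}}\le C\big(\|R\lambda\|_{TV}+\|\lambda\|_{H^{-s-1}}\big).$$
*If $R$ is injective on distributions, the last term can be omitted.*

*Proof.* Fix $(u_0,\xi_0)$ and a resolving level $a_0$. Take smooth cutoffs $\chi(a),\psi(x)\ge0$ with small supports, positive at $a_0$ and $u_0$ respectively. Let $\beta\ge0$ be smooth, zero near $0$, and equal to $\tau^{-2}$ for $|\tau|\ge1$. Define
$$B\lambda(x)=\psi(x)\iint\chi(a)\beta(\tau)e^{i\tau(\gamma(a,x)-y)}\,R\lambda(da,dy)\,d\tau .$$
Since $\beta$ is integrable, $\|B\lambda\|_{L^2}\le C\|R\lambda\|_{TV}$. The kernel of $B$ is
$$b(x,u)=\psi(x)\iint\chi(a)\beta(\tau)p(a|u)\,e^{i\tau(\gamma(a,x)-\gamma(a,u))}\,da\,d\tau .$$

First let $u$ lie in a small neighborhood $N$ of $u_0$. Write $\gamma(a,x)-\gamma(a,u)=(x-u)\cdot G(a,x,u)$, with $G$ smooth and $G(a,u,u)=\nabla_u\gamma(a,u)$. By (R1) and (R2), we can split the coordinates as $a=(a',a'')$, $a'\in\mathbb R^{k-1}$, so that $G$ and its $a'$-derivatives form a basis of $\mathbb R^k$ at $(a_0,u_0,u_0)$. Near this point, $(\tau,a')\mapsto\xi=\tau G$ is a diffeomorphism onto an open double cone. Its Jacobian is $|\tau|^{k-1}\Delta$, with $\Delta(a,x,u)>0$ smooth. Hence
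$$b(x,u)=\int e^{i(x-u)\cdot\xi}\sigma(x,u,\xi)\,d\xi,\qquad \sigma=\psi(x)\int\frac{\chi(a)\beta(\tau)p(a|u)}{|\tau|^{k-1}\Delta}\,da''.$$
The amplitude $\sigma$ is smooth, nonnegative, and homogeneous of degree $-s$ for large $\xi$. It is positive at $(u_0,u_0,t\xi_0)$ for large $t$.

Next let $u\in\mathcal U$ lie outside a smaller neighborhood of $u_0$. By (R2) and compactness, after shrinking the supports of $\chi$ and $\psi$, the distance $|J_a(x)-J_a(u)|$ is bounded below. Split the integral with a partition of unity. Integrate by parts in $\tau$ where the levels differ, and in $a$ where the slopes differ. This shows that $b$ is smooth in this region.

Thus, on distributions supported in $\mathcal U$, $B$ is a pseudodifferential operator of order $-s$ plus a smoothing operator. Its principal symbol is nonnegative, and positive at $(u_0,\xi_0)$. By compactness of $\mathcal U\times S^{k-1}$, a finite sum of such operators is elliptic near $\mathcal U$. The standard elliptic estimate gives the first claim.

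If the second claim fails, there are measures with $\|\lambda_n\|_{H^{-s}}=1$ and $\|R\lambda_n\|_{TV}\to0$. By Rellich's theorem, a subsequence converges in $H^{-s-1}$ to some $\lambda$ with $R\lambda=0$. The first claim gives $\lambda\ne0$, contradicting injectivity. ∎

### A.2 Rigidity for generic assignments

**Lemma A.2.** *The mechanism is rigid for generic $p\in\mathcal P$.*

*Proof.* For smooth $\varphi$, put
$$D_\lambda(a,\varphi)=\langle\lambda,\varphi\rangle\langle\lambda,\varphi\gamma_a^2\rangle-\langle\lambda,\varphi\gamma_a\rangle^2 .$$
By (5) and continuity, (4) implies $D_\lambda(a,p(a|\cdot))=0$ for all $a$. We show that, for generic $p$, this identity forces $\lambda\in\mathcal D$.

*Step 1: if $D_\lambda(a,\varphi)=0$ for all $a$ and all $\varphi$, then $\lambda\in\mathcal D$.* Assume $\lambda\ne0$. The functional $\gamma_a\lambda$ vanishes on the kernel of $\lambda$, so $\gamma_a\lambda=c(a)\lambda$ for a scalar $c(a)$. Testing against one $\varphi$ with $\langle\lambda,\varphi\rangle=1$ shows that $c$ is smooth. Differentiating in $a$ gives
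$$\big(J_a-(c(a),\nabla c(a))\big)\lambda=0 .$$
Take $u_0\in\operatorname{supp}\lambda$ and $a$ satisfying (R2) at $u_0$. Since $J_a$ is constant on the support, the support is $\{u_0\}$. Since $J_a$ is an immersion at $u_0$, each coordinate of $u-u_0$ is locally a combination, with smooth coefficients, of the components of $J_a-J_a(u_0)$. Hence $(u-u_0)\lambda=0$, and $\lambda\in\mathcal D$.

*Step 2: reduction to compact sets.* For $n>k$, the set $\mathcal D$ is closed in $H^{-n}$. Its complement among distributions supported in $\mathcal U$ is therefore covered by the countably many sets
$$\Lambda=\{\lambda:\ \|\lambda\|_{H^{1-n}}\le n,\ \operatorname{dist}_{H^{-n}}(\lambda,\mathcal D)\ge1/j\},\qquad n>k,\ j\ge1,$$
each compact in $H^{-n}$. It suffices to show, for each $\Lambda$, that the condition
$$\min_{\lambda\in\Lambda}\ \max_a|D_\lambda(a,p(a|\cdot))|>0\tag{6}$$
is open and dense in $\mathcal P$. It is open even for the weaker norm $\sup_a\|p(a|\cdot)\|_{C^n}$.

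*Step 3: density.* Fix $p_0\in\mathcal P$ and $m\ge1$. By Step 1 and compactness, there are $\varphi_1,\dots,\varphi_I$ such that every $\lambda\in\Lambda$ has $D_\lambda(\cdot,\varphi_i)\not\equiv0$ for some $i$. Therefore
$$F_\lambda(a,z)=D_\lambda\Big(a,\ p_0(a|\cdot)+\sum_iz_i\varphi_i\Big)$$
is not identically zero. It is a quadratic polynomial in $z\in\mathbb R^I$ with coefficients smooth in $a$.

Choose pairwise distinct numbers $t_{il}$ inside the range of the coordinate $a_1$, such that $\{t_{il}\}_{l\ge1}$ is dense for each $i$. For small $\eta>0$, set
$$v_i(a)=\eta\sum_{l\ge1}2^{-l}(a_1-t_{il})_+^{m+1}-c_i,$$
where $c_i$ makes $\int v_i=0$. Each $v_i$ is $C^m$ and has one-sided $a_1$-derivatives of order $m+1$ everywhere. These differ exactly on the hyperplanes $a_1=t_{il}$.

Suppose that $H$ is smooth and $H(a,v(a))\equiv0$. The two one-sided derivatives of order $m+1$ of this composition at $a_1=t_{il}$ differ by
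$$\eta\,2^{-l}(m+1)!\ \partial_{z_i}H(a,v(a)).$$
So $\partial_{z_i}H(a,v(a))$ vanishes on a dense set, and hence everywhere. If $F_\lambda(a,v(a))\equiv0$, two applications of this observation show that all $z$-derivatives of $F_\lambda$ vanish at $z=v(a)$. Then $F_\lambda\equiv0$, a contradiction.

Thus $p_0+\sum_iv_i\varphi_i$ satisfies (6). By openness, it still does after we replace the $v_i$ by close smooth $C^m$-approximations with integral zero. For small $\eta$, the result lies in $\mathcal P$ and is close to $p_0$ in $C^m$. Since $m$ is arbitrary, (6) is dense. ∎

### A.3 Rigidity for analytic mechanisms

We use three results on the analytic wave front set $WF_A$. Put $\zeta(a,u)=\big((a,\gamma(a,u)),(-\nabla_a\gamma(a,u),1)\big)$, and identify covectors up to nonzero real multiples.

- **(F1)** If a smooth function $\phi$, restricted to $\operatorname{supp}\lambda$, has a local extremum at $u_0$ and $\nabla\phi(u_0)\neq0$, then $(u_0,\nabla\phi(u_0))\in WF_A(\lambda)$ (Hörmander, 1990, Theorem 8.5.6).
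- **(F2)** For analytic $\gamma$ and $p$, $WF_A(R\lambda)\subset\{\zeta(a,u):u\in\operatorname{supp}\lambda\}$. This is Hörmander (1990, Theorem 8.5.5) for the kernel $p(a|u)\delta(y-\gamma(a,u))$, whose analytic wave front set is conormal to $\{y=\gamma(a,u)\}$.
- **(F3)** Let $k\ge2$, and let $\gamma$ and $p>0$ be analytic. Suppose that, for $a$ near $a_0$, $\gamma_a$ is a submersion and $J_a$ an injective immersion on an open set containing $\operatorname{supp}\lambda$. Then $(u_0,\nabla\gamma_{a_0}(u_0))\in WF_A(\lambda)$ implies $\zeta(a_0,u_0)\in WF_A(R\lambda)$ (Mazzucchelli et al., 2023, Theorem 1.2 and Section 1.3.3).

Statement (F3) also holds locally for $k=1$. In that case $R\lambda$ is the pullback of $\lambda$ by an analytic submersion, multiplied by a nonvanishing analytic function.

**Lemma A.3.** *Under the analytic hypotheses of Theorem 3.2, the mechanism is rigid.*

*Proof.* Let $\lambda\ne0$ satisfy (4), and put $K=\operatorname{supp}\lambda$. Suppose that $\gamma_a|_K$ has a local extremum at $u_0$, that $\nabla\gamma_a(u_0)\ne0$, and that (R2) holds at $(a,u_0)$. Let $\theta$ be a cutoff with small support, equal to one near $u_0$. By (F1) and (F3), $\zeta(a,u_0)\in WF_A(R(\theta\lambda))$. By (F2) and (R2), $\zeta(a,u_0)\notin WF_A(R((1-\theta)\lambda))$. Hence $(a,\gamma(a,u_0))\in\operatorname{supp}R\lambda$. By (5), this support lies in the closed set $\{y\,m_0(a)=m_1(a)\}$. Since also $m_0=q$, we obtain
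$$m_0\not\equiv0,\qquad \gamma(a,u_0)\,m_0(a)=m_1(a).\tag{7}$$
Both $m_0$ and $m_1$ are analytic.

In case (i), let $u_-$ and $u_+$ be the smallest and largest points of $K$. For each of them, (7) holds on the open set of resolving levels, and so for all $a$ by analyticity. Hence $\gamma(\cdot,u_-)=\gamma(\cdot,u_+)$, and (R2) gives $u_-=u_+$.

In case (ii), the hypothesis holds on an open set of $a$. On the nonempty open subset where $m_0\neq0$, apply (7) to a maximizer and a minimizer of $\gamma_a|_K$. It follows that $\gamma_a$ is constant on $K$ for these $a$. Differentiating in $a$ shows that $J_a$ is constant on $K$ as well.

In both cases, $K$ is a single point $u_0$, so $\lambda=P(\partial)\delta_{u_0}$ for a polynomial $P$. Suppose that $P$ has degree $r\ge1$ and leading part $P_r$. Since $R\lambda$ is a measure carried by the graph of $\gamma(\cdot,u_0)$,
$$0=\big\langle\lambda,\ p(a|\cdot)(\gamma_a-\gamma_a(u_0))^r\big\rangle=(-1)^r\,r!\ p(a|u_0)\,P_r(\nabla\gamma_a(u_0)).$$
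By (R1), $P_r$ vanishes in every direction, a contradiction. Thus $\lambda\in\mathcal D$. ∎

### A.4 Proof of Theorem 3.2

By Lemmas A.2 and A.3, we may assume rigidity. Lemma A.1 then gives $\|\lambda\|_{H^{-s}}\le C\|R\lambda\|_{TV}$ for measures. Let
$$\mathcal K=\{R\lambda:\ \|\lambda\|_{H^{-s}}\le2C\}.$$
This set is closed under limits of sequences of distributions, since balls in $H^{-s}$ are weakly compact.

Take a competing model, and let $l\ge0$ be bounded with $\mathbb E[l(U')]=1$. By completeness of that model, there are bounded $h_n$ with $\mathbb E[h_n(W)\mid U']\to l(U')$ in $L^2$. The measures $\mathbb E[h_n(W)1\{(A,Y)\in\cdot\}]$ then converge in total variation to the probability measure
$$\int Q'_{u'}\,l(u')\,P_{U'}(du').\tag{8}$$
By (2), they lie in $\mathcal K$ for large $n$. Hence (8) lies in $\mathcal K$.

Choose increasing finite partitions that generate the $\sigma$-field of $U'$, and let $l$ be the normalized indicator of the cell containing $u'$. Apply martingale convergence to a countable dense set of continuous test functions. For almost every $u'$, the measures (8) converge to $Q'_{u'}$, so $Q'_{u'}\in\mathcal K$.

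By determinism, $Q'_{u'}$ has the form (4). Rigidity and unit mass give $Q'_{u'}=Q_{\pi(u')}$ for some $\pi(u')\in\mathcal U$. The map $\pi$ is measurable because $u\mapsto Q_u$ is continuous and injective on a compact set. This proves the identities for $\gamma'$ and $p'$.

Finally, applying (2) in both models shows that the measures $\mathbb E[h(W)1\{U\in\cdot\}]$ and $\mathbb E[h(W)1\{\pi(U')\in\cdot\}]$ have the same image under $R$. By injectivity they are equal for every bounded $h$. ∎

Only the completeness of the competing model was used.

## Appendix B. Details of Non-identifiability

Let $\mathcal O$ be the set of interior points of $\mathcal U$ that have a blind direction. Since $\mathcal A$ is compact, blindness is an open condition. So $\mathcal O$ is open and nonempty, and $\nabla_u\gamma\ne0$ on $\mathcal A\times\mathcal O$.

### B.1 A blind direction leaves no linear restriction

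**Lemma B.1.** *For generic $p$, the following holds for every open $B\subset\mathcal O$. If $G(a,u)=g(a,\gamma(a,u))$ is integrable on $\mathcal A\times B$ and $\int G(a,u)p(a|u)\,da=0$ for a.e. $u\in B$, then $G=0$ a.e. on $\mathcal A\times B$.*

*Proof.* By taking a countable base, it suffices to treat one ball $B$ on whose closure a fixed $\xi$ is blind. Define the seminorm $[\phi]=\sup|\iint G\phi|$, where the supremum is over all $G$ of the stated form with $\|G\|_{L^1(\mathcal A\times B)}\le1$. Clearly $[\phi]\le\|\phi\|_\infty$.

Let $X(a,u)$ be the projection of $\xi$ onto the orthogonal complement of $\nabla_u\gamma(a,u)$. Blindness and compactness give $X\cdot\xi\ge c>0$. In local coordinates that include $\gamma(a,\cdot)$, the function $G(a,\cdot)$ depends only on that coordinate. Hence $X\cdot\nabla_uG=0$ in the sense of distributions. Repeated integration by parts along $X$ gives, for smooth $\phi$ with compact $u$-support in $B$,
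$$[\phi\cos(N\xi\cdot u)]=O(N^{-m})\quad\text{for every }m.\tag{9}$$

Fix a smooth $v(a)$ with $\int v=0$, a function $\psi\in C_c^\infty(B)$, and $j\ge1$. The set
$$\{p\in\mathcal P:\ [p\ell-v\psi]<1/j\ \text{ for some }\ell\in C_c^\infty(B)\}\tag{10}$$
is open. To see that it is dense, take any $p$ and $m$, and put
$$p_N=p+N^{-m-1}v(a)\cos(N\xi\cdot u),\qquad \ell_N=2N^{m+1}\psi(u)\cos(N\xi\cdot u).$$
Then $p_N\in\mathcal P$ for large $N$, and $p_N\to p$ in $C^m$. Moreover,
$$p_N\ell_N-v\psi=2N^{m+1}p\,\psi\cos(N\xi\cdot u)+v\psi\cos(2N\xi\cdot u),$$
whose seminorm tends to zero by (9).

Intersect the sets (10) over $j$ and over countable uniformly dense families of $v$ and $\psi$. For $p$ in the intersection, the hypothesis gives $\iint Gp\ell=0$ for all $\ell$, and hence $\iint Gv\psi=0$ for all $v$ and $\psi$. So, for a.e. $u$, $G(\cdot,u)$ is a.e. constant. The constant equals $\int G(a,u)p(a|u)\,da=0$. ∎

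### B.2 Proof of Theorem 3.3

Take $p$ as in Lemma B.1 and a nonempty open $B\subset\mathcal O$. We replace the types in $B$ by new types whose response curves are conditional quantile curves.

Let $\mu$ be the law of $Z=(A,Y)$ given $U\in B$. It has a Lebesgue density, and the density $q$ of its $A$-marginal is positive. Let $F(y|a)$ be its conditional distribution function, and put $S=F(Y|A)$. Under $\mu$, the variable $S$ is uniform and independent of $A$, and $Y=F^{-1}(S|A)$.

Let $\nu(z,w)=\mathbb E[\kappa(w|U)\mid Z=z,U\in B]$. The functions $\nu(z,\cdot)$ lie in the closed convex hull of $\{\kappa(\cdot|u)\}$, which is compact in $C(\mathcal W)$. They are bounded below by $\delta=\min\kappa>0$. Write $\nu_h(z)=\int h(w)\nu(z,w)\,dw$.

*Step 1: a dense family.* For bounded $h$, the pairs $(\mathbb E[h(W)\mid U]|_{B^c},\ \nu_h)$ are dense in
$$\mathcal H=L^2(P_U|_{B^c})\oplus L^2(P_U(B)\,\mu).$$
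Indeed, suppose that $(l,g)$ is orthogonal to all of them. By Assumption 2.1, $l(U)1_{B^c}(U)+\mathbb E[g(Z)\mid U]1_B(U)$ is orthogonal to every $h(W)$. It vanishes by completeness. Thus $l=0$, and Lemma B.1 gives $g=0$.

*Step 2: a resampling kernel.* Put $\epsilon=\delta/(4\max\kappa)$, $t_0=1$, and $t_n=(1-\epsilon)2^{1-n}$ for $n\ge1$. The numbers $c_n=t_{n+1}^{-1}-t_n^{-1}$ satisfy $0<c_0\le2\epsilon$ and $0<c_n\le2^n$. Fix a sequence $(e_n)$ in $\mathcal H$ of which every tail is dense.

We construct increasing finite partitions $\mathcal C_n$ of the bounded range of $Z$, starting from the trivial partition $\mathcal C_0$. Let $E_n$ be conditional expectation under $\mu$ given $S$ and the cell of $\mathcal C_n$.

Given $\mathcal C_0,\dots,\mathcal C_{n-1}$, the operator $M_n=I+\sum_{i<n}c_i(I-E_i)$ is bounded and satisfies $M_n\ge I$, so it is invertible. By Step 1, choose a bounded $h_n$ with
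$$\big\|(\mathbb E[h_n(W)\mid U]|_{B^c},\ M_n\nu_{h_n})-e_n\big\|_{\mathcal H}\le1/n.\tag{11}$$
By compactness, refine $\mathcal C_{n-1}$ to a finite Borel partition $\mathcal C_n$ with cells of diameter at most $1/n$, such that any $z,\tilde z$ in the same cell satisfy
$$\sup_w|\nu(z,w)-\nu(\tilde z,w)|\le\frac{4^{-n}\delta}{2\big(1+\max_{j\le n}\int|h_j|\,dw\big)}.\tag{12}$$

Define, with $E_n$ acting on the variable $z$,
$$T=\sum_{n\ge0}(t_n-t_{n+1})E_n,\qquad \nu'=\nu+\sum_{n\ge0}c_n(\nu-E_n\nu).$$
The operator $T$ is a self-adjoint Markov operator. The series for $\nu'$ converges uniformly. Its term $n=0$ is at most $\delta/2$ in absolute value, and by (12) the remaining terms sum to at most $\delta/2$. Each term integrates to zero in $w$. Hence $\nu'(z,\cdot)$ is a probability density.

Set $E_{-1}=0$. The ranges of $E_n-E_{n-1}$ decompose $L^2(\mu)$. On the $n$-th range, $T$ multiplies by $t_n$, while the map $\nu\mapsto\nu'$ multiplies by $1+\sum_{i<n}c_i=1/t_n$. Therefore $T\nu'=\nu$.

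*Step 3: the competing model.* Keep the types outside $B$ unchanged. With the remaining probability $P_U(B)$, draw a type $U'=Z^*\sim\mu$. Given $Z^*$, draw independently $W$ from $\nu'(Z^*,\cdot)$ and $Z$ from $T(Z^*,\cdot)$. Assumption 2.1 holds by construction. The observed law is unchanged, because for bounded $g$ and $h$,
$$\langle Tg,\nu'_h\rangle_\mu=\langle g,T\nu'_h\rangle_\mu=\langle g,\nu_h\rangle_\mu .$$

Each $E_n$ preserves $S$, so $Y=F^{-1}(S(Z^*)|A)$ is a bounded function of $(A,U')$. Each $E_n$ resamples $A$ from $q$ conditioned on a set of positive measure, and $E_0$ resamples it from $q$ itself. So $A$ has a conditional density of at least $\epsilon q>0$, and Assumption 2.3 holds.

By (12), $\|\nu'_{h_n}-M_n\nu_{h_n}\|_\infty\le2^{-n}\delta$. Together with (11), this shows that the functions $\mathbb E[h_n(W)\mid U']$ are dense in $\mathcal H=L^2(P_{U'})$. So Assumption 2.2 holds.

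*Step 4: the effect changes.* Since $S$ is uniform,
$$f'_{\rm struct}(a)=\mathbb E[\gamma(a,U)1\{U\notin B\}]+P_U(B)\,\mathbb E[Y\mid A=a,U\in B].$$
If $\mathcal O$ has full measure, the choice $B=\mathcal O$ proves the second statement of the theorem. In general,
$$f'_{\rm struct}(a)-f_{\rm struct}(a)=\frac{P_U(B)}{q(a)}\operatorname{Cov}\big(p(a|U),\gamma(a,U)\mid U\in B\big).$$
Fix $a$ and $u,\tilde u\in\mathcal O$ with $\gamma(a,u)\ne\gamma(a,\tilde u)$. For an open dense set of $p$, we also have $p(a|u)\ne p(a|\tilde u)$. Let $B$ be the union of two balls of equal probability around $u$ and $\tilde u$. As they shrink, the covariance tends to
$$\tfrac14\big(p(a|u)-p(a|\tilde u)\big)\big(\gamma(a,u)-\gamma(a,\tilde u)\big)\ne0 .$$
For small balls, continuity in $a$ shows that the two structural functions differ on a set of positive measure. ∎

## Appendix C. Proof of Corollary 3.4

*The case $k=1$.* The property that $a$ resolves $u$ is open in $(\gamma,u)$. By compactness of $\mathcal U$, the hypothesis of Theorem 3.2 is open in $\gamma$.

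For density, extend $\gamma$ to a larger interval and fix two distinct interior levels $a^1,a^2$. The curves $J_{a^1}$ and $J_{a^2}$ in $\mathbb R^{1+d}$ can be perturbed arbitrarily and independently, by adding to $\gamma$ terms that are affine in $a$ and multiplied by cutoffs in $a$. By transversality, we can make each an immersion with finitely many self-intersections and a Morse first coordinate. Each level then resolves all but finitely many $u$. A small translation of the parameter of $J_{a^2}$ makes the two exceptional sets disjoint.

*The case $2\le k\le d+1$.* Take $\gamma(a,u)=u\cdot n(a)$, where $n:\mathcal A\to S^{k-1}$ is the inverse stereographic projection of the first $k-1$ coordinates, centered and rescaled. Then $J_a$ is linear and injective. For a large scale, $n(\operatorname{int}\mathcal A)$ contains a closed hemisphere, and all directions are resolved. For a small scale, some direction is blind.

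*The case $k\ge d+2$.* Fix $u$. Since $d<k$, adding a suitable arbitrarily small linear function of $u$ to $\gamma$ makes $\nabla_u\gamma(\cdot,u)$ nowhere zero. The image of $(\tau,a)\mapsto\tau\nabla_u\gamma(a,u)$ is a null set because $d+1<k$. Any direction outside it is blind at $u$. Having a blind direction is open in $\gamma$. ∎

## Appendix D. Proof of Theorem 3.5

*Step 1: a dense set of mechanisms.* Call $(\gamma_0,p_0)$ *algebraic* if $\gamma_0$ is a polynomial in $a$ and
$$p_0(a|u)=\sum_{i=1}^I\pi_i(u)v_i(a),$$
where the $v_i$ are smooth and the products $v_iv_j$, $i\le j$, are linearly independent over the polynomials. The $v_i$ themselves are then also linearly independent over the polynomials.

These mechanisms are dense. Approximate $\gamma$ and $p$ by polynomials, and restore the normalization of $p$ by subtracting a function of $u$. Write the result as $\sum_i\pi_i(u)b_i(a)$. Replace $b_i$ by
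$$v_i=b_i+\eta\,(e^{3^ia_1}-c_i),$$
where $\eta>0$ is small and $c_i$ is the mean of $e^{3^ia_1}$ over $\mathcal A$. The exponents $3^i+3^j$, $i\le j$, are distinct from one another, from each $3^l$, and from $0$. Exponentials with distinct exponents are linearly independent over the polynomials, which gives the required property.

*Step 2: an identification formula.* Fix an algebraic mechanism. For $r=0,1,2$, the space
$$V_r=\operatorname{span}\{p_0(\cdot|u)\gamma_0(\cdot,u)^r:u\in\mathcal U\}$$
is finite-dimensional. Its elements have unique expansions $\sum_i\beta_iv_i$ with polynomials $\beta_i$, and the $\beta_i$ are constant if $r=0$. Define $L$ on $V_1$ by
$$L\Big(\sum_i\beta_iv_i\Big)=\sum_i\beta_i\int v_i .$$
Extend $L$ to a bounded operator on $C(\mathcal A)$ by composing with the orthogonal projection onto $V_1$. We claim that, for a positive probability density $q$ and a continuous $c$,
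$$qc^r\in V_r\ \text{ for }r=0,1,2\quad\Longrightarrow\quad L(qc)=c.\tag{13}$$

Write $q=\alpha\cdot v$, $qc=\beta\cdot v$ and $qc^2=\vartheta\cdot v$, where $\alpha\ne0$ is constant. Since $q\,(qc^2)=(qc)^2$, independence of the products gives
$$(\alpha\cdot z)(\vartheta(a)\cdot z)=(\beta(a)\cdot z)^2\qquad\text{for all }a\in\mathcal A,\ z\in\mathbb R^I.$$
Taking $z\perp\alpha$ shows that $\beta(a)$ is a multiple of $\alpha$. Since $q>0$, the multiple is $c(a)$. Hence $L(qc)=c\int q=c$, which proves (13).

*Step 3: stability near an algebraic mechanism.* Let $\mathcal M_{\omega,n}\subset\mathcal M_\omega$ consist of the models in which $|\gamma'|$, $p'$, $1/p'$, the two Lipschitz constants and the constant in (3) are all at most $n$. Let $\mathcal G_n$ be the set of mechanisms for which, whatever the law of $(U,W)$, every model in $\mathcal M_{\omega,n}$ with the same observed law satisfies $\|f'_{\rm struct}-f_{\rm struct}\|_\infty\le1/n$. We show that each algebraic mechanism is interior to $\mathcal G_n$.

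Otherwise, there are mechanisms $(\gamma_j,p_j)\to(\gamma_0,p_0)$ and competing models in $\mathcal M_{\omega,n}$ whose structural functions $f_j$ and $f_j'$ differ by more than $1/n$. The random pairs
$$(q_j,c_j)=\big(p'_j(\cdot|U'),\ \gamma'_j(\cdot,U')\big)$$
lie in a fixed compact subset of $C(\mathcal A)^2$. Along a subsequence, they converge in law to a pair $(q,c)$ with $q\ge1/n$ and $\int q=1$.

Let $\rho\in C(\mathcal A)$ be orthogonal to $V_r$, and put $l_j(U')=\int\rho\,q_jc_j^r\,da$. These functions are uniformly bounded and uniformly Lipschitz. Equality of the observed laws gives
$$\mathbb E[l_j(U')\mid W]=\mathbb E[\rho(A)Y^r\mid W]=\mathbb E\Big[\int\rho(a)\,p_j(a|U)\,\gamma_j(a,U)^r\,da\ \Big|\ W\Big].$$
The last expression tends to zero uniformly. By (3), $\|l_j(U')\|_{L^2}\to0$, so $\int\rho\,qc^r=0$ almost surely. Taking a countable dense set of $\rho$ shows that $qc^r\in V_r$ almost surely. By (13) and convergence in law,
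$$\mathbb E\|c_j-L(q_jc_j)\|_\infty\to0 .$$

The function $\mathbb E[q_jc_j]$ is the density of $A$ times $\mathbb E[Y\mid A=\cdot]$. It therefore equals $g_j=\mathbb E[p_j(\cdot|U)\gamma_j(\cdot,U)]$, and we obtain $\|f'_j-Lg_j\|_\infty\to0$. Applying (13) to $(p_0(\cdot|u),\gamma_0(\cdot,u))$ and using uniform convergence also gives $\|f_j-Lg_j\|_\infty\to0$. This is a contradiction.

*Step 4: conclusion.* Each $\mathcal G_n$ has dense interior, and the classes $\mathcal M_{\omega,n}$ increase to $\mathcal M_\omega$. So the theorem holds on $\bigcap_n\operatorname{int}\mathcal G_n$. If $\gamma$ is a polynomial in $a$, it can be held fixed throughout the argument. ∎

## Appendix E. Proof of Proposition 4.1

Give the laws $\Pi$ on $\mathcal U\times\mathcal W$ the weak topology. The parameter set is then compact. The observed law $P_{\gamma,p,\Pi}$ depends weakly continuously on the parameter, so a minimizer exists. The structural function also depends continuously on the parameter, in the uniform norm.

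Let $P$ be the true observed law. By the strong law of large numbers in Hilbert space, $\mathrm{MMD}(\hat P_n,P)\to0$ almost surely. Since the truth is feasible,
$$\mathrm{MMD}(P_{\hat\gamma,\hat p,\hat\Pi},P)\le2\,\mathrm{MMD}(\hat P_n,P)\to0 .$$
The kernel is characteristic, so every limit point of the estimates has observed law $P$. Apply Theorem 3.2 to such a limit point, with the true model as the competing model. This is legitimate because the theorem requires completeness only of the latter. Every limit point therefore has structural function $f_{\rm struct}$, everywhere by continuity. Compactness gives the claim. ∎
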